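# Sequence Reconstruction over the Deletion Channel for List-Decodable Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Levenshtein's reconstruction problem for binary codes of length $n$ that are list decodable from $s-1$ deletions with list size $\ell-1$. We ask how many distinct outputs of the $t$-deletion channel, $t\ge s$, the worst such code needs in order to keep this list size. For fixed $\ell,s,t$ and $n\to\infty$, the answer is $1+(M(\ell,s)+o(1))\,n^{t-s}/(t-s)!$ for a constant $M(\ell,s)$. It was known that $M(2,s)=\binom{2s}{s}$, and a theorem of Zhu shows that longer lists halve the constant when $s=1$. We prove that they never do more than halve it, and that $M(\ell,2)=\max\{8-\ell,3\}$. For fixed $\ell\ge3$ and large $s$ the saving turns into an exponential loss: up to a factor polynomial in $s$, $M(\ell,s)$ equals $\gamma_\ell^{\,s}$ for an explicit $\gamma_\ell>4$, with $\gamma_3=2+\sqrt5$. Finally, our construction attains $M(\ell,s)$ up to a factor $e^{o(s)}$, uniformly in $\ell$.

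## 1. Introduction

In the sequence reconstruction problem of Levenshtein [1, 2], a receiver sees several distinct corrupted copies of one codeword and has to identify it. The number of copies needed is one more than the largest intersection of two error balls. For the binary $t$-deletion channel, Levenshtein found this number for uncoded sequences, and Gabrys and Yaakobi [3] found it for single-deletion-correcting codes. For codes correcting $s-1$ deletions, Pham, Goyal and Kiah [4] proved that the largest intersection is asymptotic to $\binom{2s}{s}n^{t-s}/(t-s)!$. The constant counts longest common subsequences, a problem also solved for two sequences by Alon, Bourla, Graham, He and Kravitz [5]. Sun and Ge [6] sharpened the upper bound of [4] and extended it to all alphabets.

If the receiver may return $\ell-1$ candidates, intersections of $\ell$ balls become relevant. For deletions they were studied by Abu-Sini and Yaakobi [7] and by Zhu [8]. Zhu determined the maximum for $\ell\ge3$ distinct binary centers and $n\ge t+\ell-1$. It is asymptotic to $n^{t-1}/(t-1)!$, which is half of the value for two centers. Thus a list of constant size saves a factor of two, but does not lower the exponent.

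To lower the exponent one needs a code. If $\ell$ codewords share a subsequence of length $n-s+1$ with linearly many runs, then they share $\Omega(n^{t-s+1})$ outputs. The natural hypothesis for reaching $O(n^{t-s})$ is therefore that no $\ell$ codewords share a subsequence of length $n-s+1$. This says that the code is list decodable from $s-1$ deletions with list size $\ell-1$. We determine how much of Zhu's saving survives for these codes.

Write $\mathcal D_t(x)$ for the set of sequences obtained from $x$ by $t$ deletions. For $\ell\ge2$ and $1\le s\le t\le n$, let
$$N_s(n,\ell,t):=\max\Big\{\Big|\bigcap_{i=1}^{\ell}\mathcal D_t(x_i)\Big| : x_1,\dots,x_\ell\in\{0,1\}^n\text{ distinct},\ \bigcap_{i=1}^{\ell}\mathcal D_{s-1}(x_i)=\emptyset\Big\},$$
where an empty maximum is $0$. Then $N_s(n,\ell,t)+1$ is the least number of distinct outputs that leaves at most $\ell-1$ candidates for every such code. The case $s=1$ is the problem of [8], and the case $\ell=2$ is that of [4]. Put
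$$M(\ell,s):=\sup_n N_s(n,\ell,s).$$
This is the largest number of longest common subsequences that $\ell$ distinct binary sequences of equal length can have, when these subsequences are $s$ symbols shorter.

Let $\rho_\ell\in(1,2]$ solve $\rho^{-1}+\rho^{-(\ell-1)}=1$, and define
$$\gamma_\ell:=\rho_\ell^{\,\ell},\qquad L(\ell,s):=\max\Big\{\prod_{i=1}^{\ell}\binom{a+2b_i}{b_i} : a\ge1,\ b_i\ge0,\ a+\sum_{i=1}^\ell b_i=s\Big\}.$$
Thus $\gamma_2=4$, $\gamma_3=2+\sqrt5$ and $\gamma_4=4.61\ldots$. We prove three theorems.

**Theorem 1.** *Let $\ell\ge2$ and $t\ge s\ge1$. Then*
$$\frac{\gamma_\ell^{\,s}}{(16\gamma_\ell\sqrt s)^{\ell}}\le L(\ell,s)\le M(\ell,s)\le\gamma_\ell^{\,s}.\tag{1}$$
*With $D(n,t)=\sum_{i=0}^t\binom{n-t}{i}$, for every $n\ge t+9\ell s$ we have*
$$L(\ell,s)\,D(n-9\ell s,t-s)\le N_s(n,\ell,t)\le\gamma_\ell^{\,s}\,D(n-s,t-s).\tag{2}$$
*For fixed $\ell,s,t$ and $n\to\infty$,*
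$$N_s(n,\ell,t)=\frac{M(\ell,s)}{(t-s)!}\,n^{t-s}+O(n^{t-s-1}).\tag{3}$$

**Theorem 2.** *For all $\ell\ge2$ and $s\ge1$ we have $M(\ell,s)\ge\frac12\binom{2s}{s}=\frac12M(2,s)$. Moreover, $M(\ell,2)=\max\{8-\ell,3\}$.*

**Theorem 3.** *For every $\varepsilon>0$ there is $s_0$ such that $L(\ell,s)\le M(\ell,s)\le e^{\varepsilon s}L(\ell,s)$ for all $s\ge s_0$ and all $\ell\ge2$.*

The building block of our construction is essentially the extremal pair of [4, 5]. The upper bound in Theorem 1 extends the inductions of [4, 5, 6] to $\ell$ sequences, which we split by their first symbols as in [8]. The passage from radius $s$ to radius $t$ in (3) follows [6]. In Theorem 3 we repair a candidate against one sequence at a time, in the spirit of the search-tree algorithm of Bulteau, Jones, Niedermeier and Tantau [9].

*Our Contributions.* The first contribution is a construction that limits any extension of Zhu's saving to list-decodable codes. The factor of two is attained for $s=1$, and for $s=2$ with $\ell\ge5$, but it is never exceeded. For fixed $\ell\ge3$, the ratio $M(\ell,s)/M(2,s)$ even grows exponentially in $s$. A small instance of the reversal is $M(10,14)\ge6^{10}>\binom{28}{14}$. For one fixed code, a longer list never needs more outputs. The loss arises because a larger $\ell$ admits more codes.

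The second contribution is that the construction is optimal up to a polynomial factor for fixed $\ell$, and up to $e^{o(s)}$ for all $\ell$ at once. The latter needs a different method, since $\gamma_\ell^{\,s}$ is unbounded in $\ell$ while $L(\ell,s)$ is not.

## 2. Preliminaries and Tools

All sequences are binary. We write $x^i$ for the $i$-th symbol of $x$, and $y\preceq x$ if $y$ is a subsequence of $x$. For a set $\chi$ of sequences, $\chi^c$ consists of its members that begin with the symbol $c$. A common subsequence of a family is *maximal* if no longer common subsequence contains it. We write $\mathrm{LCS}$ for the largest length of a common subsequence.

Every $x$ of length $n$ satisfies $|\mathcal D_t(x)|\le D(n,t)$, with equality when $x$ is alternating [2, 10]. For $0\le t<n$,
$$D(n,t)=D(n-1,t)+D(n-2,t-1),\tag{4}$$
where $D(\cdot,-1)=0$.

The equation for $\rho=\rho_\ell$ reads $\rho^{\ell-2}(\rho-1)=1$, so $\gamma_\ell=\rho^2/(\rho-1)$. As $\ell$ grows, $\rho_\ell$ decreases strictly and $\rho_\ell-1\sim(\ln\ell)/\ell$. Hence $\gamma_\ell$ increases strictly and $\gamma_\ell\sim\ell/\ln\ell$. By convexity in $j$,
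$$\rho^{-j}+\rho^{-(\ell-j)}\le1\qquad(1\le j\le\ell-1).\tag{5}$$

We use three known lemmas.

**Lemma 4.** *For a symbol $c$, the maximal common subsequences of $cx_1,\dots,cx_\ell$ are the sequences $cy$, where $y$ is a maximal common subsequence of $x_1,\dots,x_\ell$. The same holds for a common last symbol.*

Indeed, a common subsequence that does not begin with $c$ remains common when $c$ is put in front of it.

**Lemma 5** ([5, Theorem 3]). *Let $|u|=m+a$, $|v|=m+b$ and $\mathrm{LCS}(u,v)\le m$, where $a,b\ge0$. Then $u,v$ have at most $\binom{a+b}{a}$ common subsequences of length $m$, and at most $\binom{a+b}{a}$ common supersequences of length $m+a+b$.*

**Lemma 6** (Bollobás [11]). *Let $(A_i,R_i)$, $i\in[m]$, be pairs of sets with $|A_i|\le a$ and $|R_i|\le b$. If $A_i\cap R_j=\emptyset$ exactly when $i=j$, then $m\le\binom{a+b}{b}$.*

## 3. The Intersection of $\ell$ Deletion Balls

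### 3.1. The Lower Bound

We start with a pair of sequences whose lengths differ by $a$.

**Lemma 7.** *Let $a\ge1$, $b\ge0$ and $k=a+2b$. Let $U=001100\cdots$ consist of $k$ runs of length two, and let $V=0101\cdots$ have length $2k+a$. Then $\mathrm{LCS}(U,V)=2k-b$, and there are at least $\binom kb$ common subsequences of this length.*

*Proof.* For a sequence $y$, put $y^0=1$ and
$$\kappa(y)=|y|+|\{i\in[|y|]:y^i=y^{i-1}\}|.$$
The leftmost embedding of $y$ in $0101\cdots$ ends at position $\kappa(y)$. So $y\preceq V$ if and only if $\kappa(y)\le|V|=3k-2b$.

We have $\kappa(U)=3k$, and one deletion lowers $\kappa$ by at most $2$. Hence at least $b$ deletions from $U$ are necessary. Shortening any $b$ of the $k$ runs by one symbol lowers $\kappa$ by exactly $2b$, and different choices give different sequences. ∎

We now concatenate $\ell$ such blocks. Each center spends its $a$ extra symbols in a different block, so that $a$ is paid only once.

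**Theorem 8.** *For $\ell\ge2$ and $s\ge1$ there are $\ell$ distinct sequences of a common length $n_0\le9\ell s$ with $\mathrm{LCS}=n_0-s$ and at least $L(\ell,s)$ longest common subsequences.*

*Proof.* Take $a,b_1,\dots,b_\ell$ attaining $L(\ell,s)$. Let $k_j=a+2b_j$, and let $U_j,V_j$ be the pair of Lemma 7 for $(a,b_j)$. With $\mathbf 0$ and $\mathbf 1$ denoting runs of $3s$ zeros and $3s$ ones, define
$$x_i=(\mathbf 1G_{i1}\mathbf 0)(\mathbf 1G_{i2}\mathbf 0)\cdots(\mathbf 1G_{i\ell}\mathbf 0),\qquad G_{ij}=\begin{cases}V_j,&j=i,\\ U_j,&j\ne i.\end{cases}$$
All the $x_i$ have length
$$n_0=6\ell s+a+2\sum_jk_j=6\ell s+(2\ell+1)a+4\sum_jb_j\le9\ell s.$$
For $i<i'$, the sequences $x_i$ and $x_{i'}$ agree before block $i$ and differ at the second symbols of $V_i$ and $U_i$. So they are distinct. Choosing a longest common subsequence of $U_j,V_j$ in every block gives at least $\prod_j\binom{k_j}{b_j}$ common subsequences of length $n_0-a-\sum_jb_j=n_0-s$.

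It remains to exclude longer ones. Let $y$ be a common subsequence with $|y|\ge n_0-s$, and fix an embedding of $y$ in each $x_i$. For $j<\ell$, let $m_{ij}$ be the number of symbols of $y$ sent to the first $j$ blocks of $x_i$. The total length of these blocks varies with $i$ by at most $a\le s$, and each embedding omits at most $s$ symbols. Therefore $|m_{ij}-m_{i'j}|\le2s$.

Each embedding uses at least $2s$ symbols of every run $\mathbf 0$ and $\mathbf 1$. So the symbol of $y$ at position $m_{ij}$ is $0$, and the next $2s$ symbols are $1$. If $m_{ij}<m_{i'j}$, the symbol at position $m_{i'j}$ would be both $0$ and $1$. Hence $m_{ij}$ does not depend on $i$.

Consequently $y=y_1\cdots y_\ell$, where $y_j$ is a common subsequence of $\mathbf 1U_j\mathbf 0$ and $\mathbf 1V_j\mathbf 0$. By Lemmas 4 and 7, $|y_j|\le6s+2k_j-b_j$. Summing gives $|y|\le n_0-s$. ∎

**Lemma 9.** *We have $L(\ell,s)\ge\frac12\binom{2s}{s}$ and $L(\ell,s)\ge\gamma_\ell^{\,s}/(16\gamma_\ell\sqrt s)^\ell$.*

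*Proof.* The choice $a=1$, $b_1=s-1$ gives the first bound. It implies the second for $\ell=2$, since $\binom{2s}s\ge4^s/(2\sqrt s)$.

Let $\ell\ge3$, $\rho=\rho_\ell$ and $\theta=\rho^{-(\ell-1)}=1-1/\rho<1/2$. Put
$$b=\Big\lfloor\frac{\theta s}{1+(\ell-2)\theta}\Big\rfloor,\qquad k=s-(\ell-2)b,\qquad k'=\lfloor b/\theta\rfloor .$$
Then $k>0$ and $0\le\theta k-b<1+(\ell-2)\theta$. Hence $a:=s-\ell b=k-2b$ is positive, and $L(\ell,s)\ge\binom kb^\ell$. Also $b\le k'\le k$ and $k-k'<1/\theta+\ell-1$.

Since $b=\lfloor(k'+1)\theta\rfloor$, it is a mode of the binomial distribution with parameters $k',\theta$. This distribution has variance at most $s/4$. By Chebyshev's inequality it puts mass at least $3/4$ on at most $3\sqrt s$ integers. Thus
$$\frac1{4\sqrt s}\le\binom{k'}b\theta^b(1-\theta)^{k'-b}\le\binom kb\rho^{-s+k-k'}.$$
Finally, $\rho^{k-k'}\le(1-\theta)^{-1/\theta}\rho^{\ell-1}\le4\gamma_\ell$. So $\binom kb\ge\rho^s/(16\gamma_\ell\sqrt s)$. ∎

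### 3.2. The Upper Bound

For the induction we allow unequal lengths and repeated sequences.

**Lemma 10.** *Let $m,e_1,\dots,e_\ell\ge0$ be integers, $E=\sum_ie_i$ and $\rho=\rho_\ell$. Suppose that $|x_i|\le m+e_i$ for $i\in[\ell]$.*

*(a) The $x_i$ have at most $\rho^E$ maximal common subsequences of length $m$.*

*(b) If $\mathrm{LCS}(x_1,\dots,x_\ell)\le m$ and $0\le r\le m$, they have at most $\rho^ED(m,m-r)$ common subsequences of length $r$.*

*Proof.* We use induction on $\sum_i|x_i|$. Both claims are clear if some $|x_i|\le m$, or if the sequences being counted have length $0$. In the remaining cases every $e_i\ge1$.

**Case 1: exactly $j$ of the $x_i$ begin with $0$, where $1\le j\le\ell-1$.** Delete the first symbol of these $j$ sequences. This lowers $E$ by $j$ and creates no new common subsequence. Every common subsequence beginning with $1$ survives, and it stays maximal if it was maximal. Treat those beginning with $0$ symmetrically. By induction, each count is at most $\rho^{-j}+\rho^{-(\ell-j)}$ times the claimed bound, and (5) applies.

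**Case 2: all the $x_i$ begin with $c$.** Part (a) follows from Lemma 4 and induction with $m-1$ in place of $m$.

In part (b), induction bounds the number of subsequences beginning with $c$ by $\rho^ED(m-1,m-r)$. If some common subsequence of length $r$ begins with $\bar c$, remove from each $x_i$ everything up to and including its first $\bar c$. The remainders have lengths at most $m-2+e_i$. Their $\mathrm{LCS}$ is at most $m-2$, because $c\bar c$ can be put in front of any of their common subsequences. So at most $\rho^ED(m-2,m-r-1)$ of the counted subsequences begin with $\bar c$. Now apply (4). ∎

*Proof of Theorem 1.* Lemma 10 with $m=n-s$ and all $e_i=s$ gives the upper bounds in (1) and (2). In particular, the supremum defining $M(\ell,s)$ is attained. Theorem 8 and Lemma 9 give the rest of (1).

Suppose that $\ell$ distinct sequences of length $n_0$ have $\mathrm{LCS}=n_0-s$ and $\mu$ longest common subsequences. Append to each the same alternating sequence of length $n-n_0\ge t-s$. By Lemma 4 the new family has $\mathrm{LCS}=n-s$. Making $t-s$ further deletions in the appended part gives
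$$N_s(n,\ell,t)\ge\mu\,D(n-n_0,t-s).$$
The family of Theorem 8 now gives the lower bound in (2), and a family attaining $M(\ell,s)$ gives the lower bound in (3).

Conversely, consider any family in the definition of $N_s(n,\ell,t)$. Each element of the intersection lies in a maximal common subsequence of length $n-j$ for some $s\le j\le t$. By Lemma 10(a),
$$N_s(n,\ell,t)\le M(\ell,s)D(n-s,t-s)+\sum_{j=s+1}^t\gamma_\ell^{\,j}D(n-j,t-j).$$
This proves (3). ∎

*Proof of Theorem 2.* The first claim follows from Theorem 8 and Lemma 9, together with $M(2,s)=\binom{2s}s$ from [4]. In particular $M(\ell,2)\ge3$.

The sequences $010101$ and $100110$ have no common subsequence of length $5$. Both contain
$$0010,\quad0011,\quad1010,\quad1011,\quad1001,\quad0110.$$
The sequence $100101$ contains the first five of these, and $010110$ contains the first four. Hence $M(\ell,2)\ge8-\ell$ for $\ell=2,3,4$.

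For the upper bound, let $x_1,\dots,x_\ell\in\{0,1\}^n$ be distinct with $\mathrm{LCS}=n-2$, and put $\chi=\bigcap_i\mathcal D_2(x_i)$. By Lemma 4 we may remove a common prefix and then append a common suffix. So assume that $n\ge4$ and, by symmetry, that exactly $j$ of the $x_i$ begin with $0$, where $1\le j\le\ell/2$. Every $u$ of length $n-1$ fails to be a subsequence of some $x_i$. Hence Lemma 5 gives
$$|\chi\cap\mathcal D_1(u)|\le3.\tag{6}$$

We have $\chi^1\subseteq\mathcal D_1(u)$ for each of the $j$ centers of the form $0u$. Two single-deletion balls with distinct centers share at most two elements [2], and three share at most one [8, Theorem 1]. Put $f(1)=3$, $f(2)=2$ and $f(i)=1$ for $i\ge3$. Then $|\chi^1|\le f(j)$, and likewise $|\chi^0|\le f(\ell-j)$. This proves the bound unless $j=1$, $\ell\ge5$ and $\chi^0\ne\emptyset$.

In that case take $y\in\chi^0$ and any $1w\in\chi^1$. For each of the $\ell-1\ge4$ centers $1v$, the sequence $v$ has length $n-1$ and contains both $y$ and $w$. If $w\not\preceq y$, Lemma 5 with $m=n-4$ allows only three such $v$. Hence $w\preceq y$. Therefore $\chi\subseteq\mathcal D_1(1y)$, and (6) finishes the proof. ∎

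### 3.3. The Upper Bound for Long Lists

We now prove Theorem 3. We first encode a longest common subsequence by a set of deleted positions. We then build this set in steps, satisfying one center at each step, and control the number of choices by an inequality of LYM type.

Let $X\subseteq\{0,1\}^n$ have $\ell$ members and $\mathrm{LCS}(X)=n-s$. Fix $z\in X$. For $x\in X$ and $A\subseteq[n]$, the *scan* of $(x,A)$ is the following procedure. Extend $x$ by infinitely many copies of a third symbol, and start with $p=j=1$. While $p\le n$:

- if $z^p=x^j$, increase both $p$ and $j$ (a *match*);
- otherwise ask whether $p\in A$, and increase $p$ on the answer *yes* and $j$ on the answer *no*.

We say that $x$ *accepts* $A$ if the scan terminates. Otherwise $x$ *rejects* $A$, and the scan has infinitely many answers no. Each question is determined by $x$ and the earlier answers. The *yes-set* and the *no-set* of a scan, or of an initial part of it, consist of the positions that received these answers.

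**Lemma 11.** *(a) If $x$ accepts $A$, it accepts every superset of $A$.*

*(b) If $x$ accepts $A$, then deleting the positions $A$ from $z$ leaves a subsequence of $x$. Moreover, the scan has at most as many answers no as answers yes.*

*(c) Let $y\preceq z$ and $y\preceq x$, and let $B$ be the set of positions omitted by the leftmost embedding of $y$ in $z$. Then $x$ accepts $B$.*

*Proof.* (a) If $p\in A$, processing position $p$ moves $j$ to $j+1$ when $x^j=z^p$ and leaves it unchanged otherwise. If $p\notin A$, it moves $j$ to $1+\min\{i\ge j:x^i=z^p\}$, possibly $\infty$. Both maps are nondecreasing in $j$, and the first is at most the second. So enlarging $A$ cannot increase the final value of $j$.

(b) Every position outside $A$ is matched, which gives the first claim. The matches and the answers yes number $n$ in total. Every answer no is followed by a later match, so the matches and the answers no number at most $n$.

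(c) Throughout the scan, the part of $y$ embedded in $z^p\cdots z^n$ remains a subsequence of $x^j\cdots x^n$. Indeed, if $p\notin B$, the scan matches the first symbol of this part at its first occurrence. If $p\in B$, this part does not begin with $z^p$, so consuming a symbol of $x$ equal to $z^p$ does no harm. ∎

Let $\mathcal B$ be the family of $s$-element sets accepted by all of $X$. By Lemma 11, $X$ has at most $|\mathcal B|$ longest common subsequences, and no smaller set is accepted by all of $X$. Say that $W\subseteq X$ *certifies* $\mathcal F\subseteq\mathcal B$ if every proper subset of every member of $\mathcal F$ is rejected by some member of $W$. Thus $X$ certifies $\mathcal B$.

If $x$ rejects $A$, a *repair* of $(x,A)$ is an inclusion-minimal set $Q$ such that $x$ accepts $A\cup Q$. By minimality, every element of $Q$ is asked about in the scan of $(x,A\cup Q)$. So $Q$ is determined by the answers about positions outside $A$. Padding this list with answers no shows that
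$$\text{at most }\tbinom{h+b}{b}\text{ repairs of size }b\text{ have a scan with at most }h\text{ answers no.}\tag{7}$$

Suppose that $W$ certifies $\mathcal F$. For each set $A$ rejected by a member of $W$, fix one such member $x_A$. Given $A_0\subseteq B\in\mathcal F$, there is a *chain*
$$A_0\subset A_1\subset\dots\subset A_r=B$$
in which $A_i\setminus A_{i-1}$ is a repair of $(x_{A_{i-1}},A_{i-1})$. By Lemma 11(a) no center is used twice, so $r\le\min\{\ell,s\}$.

Take $W=X$ and use (7) with $h=s$. There are at most $2^s$ sequences of step sizes, and $\binom{s+b}b\le(s+1)^b$. Hence
$$|\{B\in\mathcal B:A_0\subseteq B\}|\le2^s(s+1)^{s-|A_0|}.\tag{8}$$

The next lemma strengthens (7) by making repairs of different sizes share one budget. It uses reduction modulo generic linear forms, a standard device in commutative algebra.

**Lemma 12.** *Let $x$ reject $A$. Suppose that every terminating scan of $(x,A\cup Q)$ with $|Q|\le J$ has at most $h$ answers no. If $r_b$ is the number of repairs of $(x,A)$ of size $b$, then*
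$$\sum_{b=1}^Jr_b\Big/\binom{h+b}b\le1.$$

*Proof.* Let $S=\mathbb R[u_p:p\in[n+h+1]\setminus A]$, and write $u_Q=\prod_{p\in Q}u_p$. Let $I$ be the ideal generated by the $u_Q$ for all repairs $Q$. By Lemma 11(a), a monomial with support $Q$ lies in $I$ exactly when $x$ accepts $A\cup(Q\cap[n])$.

Map $S$ onto $T=\mathbb R[w_0,\dots,w_h]$ by $u_p\mapsto\sum_ip^iw_i$, and call the kernel $\Lambda$. Any $h+1$ variables have linearly independent images. For a homogeneous ideal $I'$ put
$$\tau(I')=\operatorname{Tor}_1^S(S/I',T)=(I'\cap\Lambda)/I'\Lambda .$$
Subscripts will denote degrees. Note that $\tau(I')_d$ depends only on the parts of $I'$ of degree at most $d$. We first show that $\tau(I)_d=0$ for $d\le J$.

Consider the finite decision tree of the scans of $(x,A\cup Q)$, stopped at termination or at the $(h+1)$-st answer no. At a node, let $P$ be the part of the yes-set outside $A$, and let $R$ be the no-set. Put
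$$I_{P,R}=(I:u_P)+(u_p:p\in R).$$
We prove, from the leaves to the root, that $\tau(I_{P,R})_d=0$ for $d\le J-|P|$.

At a terminating leaf, $I_{P,R}=S$ and the claim is clear. At any other leaf, the hypothesis shows that $x$ rejects $A\cup Q$ whenever $P\subseteq Q$, $Q\cap R=\emptyset$ and $|Q|\le J$. So $I_{P,R}$ agrees with $(u_p:p\in R)$ in degrees at most $J-|P|$. Since $|R|\le h+1$, these variables form a regular sequence on $T$, and the claim follows.

A question about a position in $A\cup R$ has a forced answer and does not change the ideal. A question about a new position $p$ gives the exact sequence
$$0\to(S/I_{P\cup\{p\},R})(-1)\xrightarrow{\ u_p\ }S/I_{P,R}\to S/I_{P,R\cup\{p\}}\to0 .$$
The long exact sequence of Tor then carries the claim from the two children to the parent. At the root, $I_{P,R}=I$.

Thus $I_d\cap\Lambda\subseteq S_1I_{d-1}$ for $d\le J$. Let $\bar I$ be the image of $I$ in $T$. The $r_d$ minimal generators of degree $d$ are independent modulo $S_1I_{d-1}$, so their images are independent modulo $T_1\bar I_{d-1}$. Hence
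$$\dim\bar I_d\ge r_d+\dim(T_1\bar I_{d-1}).$$

Every subspace $H\subseteq T_{d-1}$ satisfies the classical inequality $\dim(T_1H)\ge\frac{h+d}{d}\dim H$. To check it, pass to leading monomials and give the pair $(w^\alpha,w^\alpha w_i)$ weight $\alpha_i+1$. Each monomial of degree $d-1$ then has total weight $h+d$, and each monomial of degree $d$ has total weight $d$.

Since $\dim T_d=\binom{h+d}d$, we obtain
$$\frac{\dim\bar I_d}{\dim T_d}\ge\frac{r_d}{\binom{h+d}d}+\frac{\dim\bar I_{d-1}}{\dim T_{d-1}}.$$
Summing over $1\le d\le J$ proves the lemma. ∎

We also need to reduce the number of centers. For $K\le s$, call $B\in\mathcal B$ *$K$-light for $W$* if, for all $x\in W$ and $A\subseteq B$, at most $K$ of the first $3s+1$ answers in the scan of $(x,A)$ are yes.

**Lemma 13.** *Suppose that $W$ certifies $\mathcal F$ and that every member of $\mathcal F$ is $K$-light for $W$. Then some subset of $W$ of size at most $\binom{s+2K}{2K+1}$ certifies $\mathcal F$.*

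*Proof.* Let $W'\subseteq W$ be a minimal certifying subset. For each $x\in W'$ there is a proper subset $A_x$ of a member of $\mathcal F$ that is rejected by $x$ and accepted by the rest of $W'$. By lightness, the scan of $(x,A_x)$ reaches its $(2K+1)$-st answer no within $3K+1$ answers. Stop it there, and call its yes-set $P_x$ and its no-set $R_x$. Then $|P_x|\le K$, $|R_x|\le2K+1$ and $A_x\cap R_x=\emptyset$.

Let $x'\in W'\setminus\{x\}$. The scan of $(x,A_{x'})$ terminates within $2s$ answers, so its yes-set $Q\subseteq A_{x'}$ has at most $K$ elements. Now $x$ accepts $Q$, and hence $P_x\cup Q$. By Lemma 11(b), the scan of $(x,P_x\cup Q)$ has at most $2K$ answers no. If $Q\cap R_x$ were empty, this scan would begin by repeating the stopped scan, which has $2K+1$ such answers. So $A_{x'}\cap R_x\ne\emptyset$. Since $|A_x|\le s-1$, Lemma 6 applies. ∎

*Proof of Theorem 3.* The lower bound is in (1). Let $s$ be large. All implied constants below are absolute.

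Put $\ell_0=\lfloor s/\ln^2s\rfloor$. For $\ell\le\ell_0$, the two ends of (1) differ by a factor $e^{O(s/\ln s)}$, and we are done. For $\ell>\ell_0$, Lemma 9 gives
$$L:=L(\ell,s)\ge L(\ell_0,s)\ge s^se^{-O(s\ln\ln s)}.$$
We must show that $|\mathcal B|\le e^{o(s)}L$. Put $K=\lceil s/\sqrt{\ln s}\,\rceil$ and $J=\lceil\sqrt s\,\rceil$. From (8) we get the following.

$(\ast)$ Given $e^{O(s)}$ sets of size at least $K$, at most $s^se^{O(s)-s\sqrt{\ln s}}\le L$ members of $\mathcal B$ contain one of them.

**Step 1: few centers suffice.** Every member of $\mathcal B$ is $s$-light for $X$. By Lemma 13, some $W_1$ with $|W_1|\le8^s$ certifies $\mathcal B$. A member that is not $K$-light for $W_1$ contains a yes-set of size greater than $K$, taken from a list of at most $8^s2^{3s+1}$ sets. By $(\ast)$ there are at most $L$ such members.

Let $\mathcal F$ consist of the remaining members. By Lemma 13 again, $\mathcal F$ is certified by some $W$ with $|W|\le\binom{s+2K}{2K+1}=e^{o(s)}$.

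**Step 2: the start of the chain.** For $B\in\mathcal F$, consider all yes-sets $P$ of terminating scans of members of $W$ such that $|P\setminus B|\le J$. The scans of $B$ itself provide such sets. Let $k(B)$ be the maximum of $|P\cap B|$, and put $A_0(B)=P\cap B$ for a maximizing $P$.

If $k(B)=k$, then $|P|\le k+J$, so the scan has at most $2(k+J)$ answers. Choosing the center, the answers and the subset of $P$ shows that $A_0(B)$ takes at most $|W|\,8^{k+J}$ values. By $(\ast)$, at most $L$ members of $\mathcal F$ have $k(B)\ge K$.

**Step 3: the rest of the chain.** Fix $k<K$ and $A_0$, and put $h=k+J$. Let $\mathcal G$ consist of the $B\in\mathcal F$ with $k(B)=k$ and $A_0(B)=A_0$. For each $B\in\mathcal G$ choose a chain from $A_0$ to $B$, using $W$. The initial segments of these chains form a rooted tree of depth at most $s$ with $|\mathcal G|$ leaves.

Consider an internal node whose last set is $A$, so that $A\subseteq B$ for some $B\in\mathcal G$. If $|Q|\le J$ and $x_A$ accepts $A\cup Q$, the definition of $k(B)$ shows that the yes-set of this scan has at most $h$ elements. By Lemma 11(b) the scan has at most $h$ answers no. So Lemma 12 applies to $(x_A,A)$. The scan of any repair used at this node also has at most $h$ answers no, because its yes-set lies in a member of $\mathcal G$.

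Give a step of size $b$ the weight $\binom{h+b}b^{-1}$ if $b\le J$, and $s^{-2}\binom{h+b}b^{-1}$ otherwise. By Lemma 12 and (7), the steps leaving any node have total weight at most $1+1/s$. So the products of the weights along the chains sum to at most $(1+1/s)^s\le e$. A chain has at most $\ell$ steps, and at most $\sqrt s$ of them have size greater than $J$. Therefore
$$|\mathcal G|\le e\,s^{2\sqrt s}\max\Big\{\prod_{i=1}^\ell\binom{h+b_i}{b_i}:b_i\ge0,\ \sum_ib_i=s-k\Big\}.$$

Since $s-k\ge J$, we can lower the $b_i$ by a total of $J$, to nonnegative values $b_i'$. Each unit decrease divides the product by at most $h+1\le s$. Now $h+\sum_ib_i'=s$ and $\binom{h+b_i'}{b_i'}\le\binom{h+2b_i'}{b_i'}$. Taking $a=h$ in the definition of $L$, we see that the maximum above is at most $s^JL$.

Combining the three steps,
$$|\mathcal B|\le2L+K\,|W|\,8^{K+J}\,e\,s^{2\sqrt s+J}L=e^{o(s)}L.\qquad∎$$

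## 4. Conclusion and Open Problems

For binary codes that are list decodable from $s-1$ deletions with list size $\ell-1$, the constant $M(\ell,s)$ governs the worst-case number of outputs when $\ell,s,t$ are fixed. We determined it exactly for $s=2$, up to a polynomial factor for fixed $\ell$, and up to $e^{o(s)}$ for all $\ell$. In this class of codes, the factor of two found in [8] is the largest saving that a list can bring to the leading coefficient.

For fixed $\ell\ge3$, the bounds in (1) leave a gap of order $s^{\ell/2}$.

**Question 1.** Is $M(\ell,s)=\Theta(\gamma_\ell^{\,s}s^{-\ell/2})$ for every fixed $\ell\ge3$?

When $t$ is proportional to $n$, the long runs in our construction become expensive.

**Question 2.** What is the exponential growth rate of $N_s(n,\ell,t)$ when $\ell\ge3$ is fixed and both $s$ and $t$ are proportional to $n$?

## References

[1] V. I. Levenshtein, Efficient reconstruction of sequences, *IEEE Trans. Inform. Theory* 47 (2001), 2–22.

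[2] V. I. Levenshtein, Efficient reconstruction of sequences from their subsequences or supersequences, *J. Combin. Theory Ser. A* 93 (2001), 310–332.

[3] R. Gabrys and E. Yaakobi, Sequence reconstruction over the deletion channel, *IEEE Trans. Inform. Theory* 64 (2018), 2924–2931.

[4] V. L. P. Pham, K. Goyal and H. M. Kiah, Sequence reconstruction problem for deletion channels: a complete asymptotic solution, *J. Combin. Theory Ser. A* (2025), 105980; arXiv:2111.04255.

[5] N. Alon, G. Bourla, B. Graham, X. He and N. Kravitz, Logarithmically larger deletion codes of all distances, arXiv:2209.11882.

[6] Y. Sun and G. Ge, Extremal deletion-ball intersections under run-count and lower-order deletion-ball intersection constraints, arXiv:2606.25822.

[7] M. Abu-Sini and E. Yaakobi, On the intersection of multiple insertion (or deletion) balls and its application to list decoding under the reconstruction model, *IEEE Trans. Inform. Theory* 70 (2024).

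[8] F. Zhu, Sequence reconstruction over the deletion channel, arXiv:2511.01071.

[9] L. Bulteau, M. Jones, R. Niedermeier and T. Tantau, An FPT-algorithm for longest common subsequence parameterized by the maximum number of deletions, *CPM 2022*, LIPIcs 223, 6:1–6:11.

[10] D. S. Hirschberg and M. Régnier, Tight bounds on the number of string subsequences, *J. Discrete Algorithms* 1 (2000), 123–132.

[11] B. Bollobás, On generalized graphs, *Acta Math. Acad. Sci. Hungar.* 16 (1965), 447–452.
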